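# Steiner Network Problems on Nearly Monotonic Temporal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-Temporal Steiner Network ($k$-TSN), each of $k$ demands must be connected inside a prescribed frame of a changing graph, and an edge is paid for once however many frames use it. The undirected problem is hard in general, but has a logarithmic approximation when edges only appear and never disappear. We show that approximability degrades only linearly with the distance from this monotonic case, up to polylogarithmic factors. Suppose that an undirected instance on $n$ vertices can be made monotonic by changing, in each frame, the edges at no more than $\Delta$ vertices. We give a randomized polynomial-time $O((\Delta+1)\log^{18}n\,\log 2k)$-approximation. The exceptional vertices may have any degree and may differ from frame to frame. The guarantee holds against the flow relaxation, and for that relaxation the exponent of $\Delta$ is optimal.

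The main tool embeds all frames of a growing graph, with polynomially bounded lengths, into a single random forest. Each edge has polylogarithmic expected stretch even when it is charged for the union of its images over all times. As applications we obtain approximation algorithms for undirected Group Steiner Tree and vertex-connectivity network design with arbitrarily many priority levels.

## 1 Introduction

Khodaverdian, Weitz, Wu and Yosef [19] introduced temporal Steiner problems to infer signaling pathways in protein networks whose active proteins change over time. Their results describe two extremes. Under arbitrary changes, nothing beats routing each demand separately. If proteins are only ever activated, good approximations exist. A single deactivated protein already breaks the second assumption, and it may take many edges with it. This paper treats the range between the two extremes. It builds on three lines of work.

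**Temporal and priority Steiner problems.** For every fixed $k\ge2$, approximating $k$-TSN within $k-\epsilon$ is NP-hard [19]. The same paper identifies the undirected monotonic case with the priority Steiner problem of Charikar, Naor and Schieber [6], and so obtains an $O(\log k)$-approximation. Gholami and Hajiaghayi [16] achieve this ratio with prices on vertices as well. The authors of [19] also ask for better guarantees in terms of parameters other than $k$.

**Network design under failures.** Bulk-robust network design [1] is the case in which every frame is one fixed graph minus at most $\Delta$ *edges*. Chekuri and Jain [7] give an $\tilde O(\Delta^2\log^2 n)$-approximation in time $n^{O(\Delta)}$. They also give an $O((\log k+\Delta\log n)\Delta^3\log^6n)$-approximation in polynomial time, extending the framework of Chen, Laekhanukit, Liao and Zhang [8]. For *vertex* failures, Chuzhoy and Khanna [9] give an $O(K^3\log n)$-approximation when each demand asks for up to $K$ internally disjoint paths. In all of these results, the graph that suffers the failures is static.

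**Tree embeddings.** A static metric embeds into a random tree with logarithmic expected stretch [3, 13]. Some variants allow several copies of a vertex [4, 17], and dynamic embeddings bound the stretch at each individual time [14]. A temporal solution pays for an edge only once, so we need a bound that covers all times together.

We study the following problem. Input graphs are undirected and simple.

> **$k$-Temporal Steiner Network ($k$-TSN)**
>
> **Input:**
> 1. Frames $G_t=(V,E_t)$ for $t\in[T]$, with $|V|=n$, and a weight $w_e\ge0$ for each edge of the underlying graph $\mathcal G=(V,E)$, where $E=\bigcup_tE_t$.
> 2. A set of $k$ demands $(a,b,t)\in V\times V\times[T]$.
>
> **Output:** A minimum-weight $H\subseteq E$ such that $H\cap E_t$ connects $a$ to $b$ for every demand $(a,b,t)$.

**Definition 1.1.** The *distance to monotonicity* of an instance is the least $\Delta$ for which there are graphs $B_1\subseteq\dots\subseteq B_T$ on $V$ and sets $Z_t\subseteq V$ with
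$$|Z_t|\le\Delta\qquad\text{and}\qquad G_t-Z_t=B_t-Z_t\qquad\text{for all }t.$$

Monotonic instances have distance $0$, and every instance has distance at most $n$. Edges at $Z_t$ may be inserted or deleted arbitrarily, and the sets $Z_t$ may together cover $V$. In the protein model, the distance is at most $\Delta$ if at each time at most $\Delta$ previously active proteins are inactive.

### 1.1 Our Results

In Section 4 we prove the following.

**Theorem 1.2 (Main Theorem).** *Undirected $k$-TSN has a randomized algorithm, running in expected polynomial time, that returns a feasible solution of expected weight*
$$O\big((\Delta+1)\log^{18}n\,\log 2k\big)\cdot\mathrm{LP}.$$
*Here $\Delta$ is the distance to monotonicity and $\mathrm{LP}\le\mathrm{OPT}$ is the value of the flow relaxation.*

The algorithm is not given $B_t$ or $Z_t$, and its running time is polynomial for unbounded $\Delta$. Compared with the polynomial-time bound of [7], the dependence on $\Delta$ drops from quartic to linear, whole vertices may fail or be rewired, and the graph may grow without restriction. The price is a larger polylogarithmic factor, which we have not optimized.

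The proof rests on an embedding theorem, proved in Section 3. A *growing graph* is a sequence $S_1\subseteq\dots\subseteq S_T$ of undirected multigraphs on a common set of *points*, with a fixed length $\operatorname{len}(f)$ for each edge $f$. An edge or walk is *present* at time $t$ if it lies in $S_t$. The growing graph is *$m$-bounded* if it has at most $m$ points, $T\le m$, and all lengths lie in $[1,m]$.

**Theorem 1.3.** *Given an $m$-bounded growing graph, one can sample in expected polynomial time a rooted forest of depth $O(\log m)$ with edge lengths at least $1$, and injective maps $\varphi_1,\dots,\varphi_T$ from points to leaves. Each forest edge is assigned a walk of no greater length, called its route. The following hold.*

1. *If $p$ and $q$ are connected in $S_t$, then the forest has a path from $\varphi_t(p)$ to $\varphi_t(q)$, and the routes along it form a $p$–$q$ walk in $S_t$.*
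2. *For an edge $f=pq$, let $I(f)$ be the union of these forest paths over all times at which $f$ is present. The expected total length of $I(f)$ is $O(\log^5m)\operatorname{len}(f)$.*

Section 5 gives two applications. In both, time plays the role of priority.

**Corollary 1.4.** *Let $B_1\subseteq\dots\subseteq B_T$ be undirected graphs on $n$ vertices with common nonnegative edge weights. The following problems have randomized polynomial-time approximations.*

1. *Each of $k$ demands asks for a path between two given vertex sets in a given $B_t$. The ratio is $O(\log^{18}n\log2k)$.*
2. *Each demand asks for a given number, at most $K$, of internally disjoint paths between two vertices in a given $B_t$. The ratio is $O(K^2\log^{19}n)$.*

The first problem contains Group Steiner Tree with priorities, for which we know of no earlier polynomial-time polylogarithmic approximation. The second ratio is below the static bound of [9] once $K\gg\log^{18}n$.

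We also record two limits on improving Theorem 1.2.

**Proposition 1.5.**

1. *For infinitely many $n$ there are instances with $k\le n$ and $\mathrm{OPT}=\Omega(n/\log n)\cdot\mathrm{LP}$. Hence no guarantee of the form $(\Delta+1)^{1-\epsilon}\operatorname{polylog}(nk)\cdot\mathrm{LP}$ is possible.*
2. *For every fixed $\epsilon>0$, instances with $\Delta\le1$ have no polynomial-time $\log^{2-\epsilon}n$-approximation, unless NP has quasipolynomial-time Las Vegas algorithms.*

## 2 Preliminaries

A *flow* is a nonnegative combination of simple paths. The *flow relaxation* minimizes $w(x)=\sum_ew_ex_e$ over $x\in[0,1]^E$, subject to the condition that the capacities $x$ support a unit $a$–$b$ flow in $G_t$ for every demand $(a,b,t)$. It can be solved in polynomial time. We assume that the instance is feasible, that $a\ne b$ in every demand, and that $n$ and $m$ exceed a suitable constant.

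A decomposition as in Definition 1.1 can be computed at a constant loss.

**Proposition 2.1.** *Given an instance at distance $\Delta$ from monotonicity, one can find in polynomial time graphs $B_1\subseteq\dots\subseteq B_T\subseteq\mathcal G$ and sets $Z_t$ with $|Z_t|\le4\Delta$ and $G_t-Z_t=B_t-Z_t$.*

The proof is in Appendix A. We also need a form of the set-connectivity rounding of Chalermsook, Grandoni and Laekhanukit [5], which builds on Garg, Konjevod and Ravi [15]. For completeness, Appendix B proves the version we use.

**Lemma 2.2.** *Consider a rooted forest with at most $m$ nodes, depth $O(\log m)$, and edge capacities $\kappa$. One can sample in polynomial time an edge set $Y$ with $\Pr[g\in Y]=O(\log^3m)\,\kappa_g$ for every edge $g$, such that the following holds. Fix any disjoint leaf sets $L,L'$ and any $L$–$L'$ flow of value $1/2$ that respects $\kappa$. With probability at least $1-e^{-1/16}$, the set $Y$ contains an $L$–$L'$ path all of whose edges are used by this flow.*

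## 3 Embedding a Growing Graph into One Forest

### 3.1 Overview of the Embedding

Write $d_t$ for distance in $S_t$. The usual embeddings cut out balls of random radius around centers. An edge is then unlikely to be cut at any given time, but it may be certain to be cut at some time.

**Example 3.1.** Let $pq$ be a pendant edge of length $1$ with leaf $q$. At each time $t=1,\dots,r$, a new path of length $r+1-t$ appears between $p$ and a center $c$. For every radius in $[1,r]$, there is a time at which the ball around $c$ contains $p$ and excludes $q$.

We therefore let each point keep its center for a long time, and arrange that neighbors change centers at exactly the same moments. Centers are chosen backward in time, so the choices made while an edge is present do not depend on the period before it appeared. A point abandons its center with a probability that grows exponentially with their distance. These probabilities are multiplicatively close for neighbors. Consequently the chance of a disagreement is proportional to the number of center changes, however many time steps there are.

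Centers are selected by exponential clocks, in the spirit of [20]. The rule for abandoning them adapts the sparse vector technique of differential privacy [12]. A similar combination is used for private online learning in [2].

### 3.2 Clustering at One Scale

A *star* $\sigma$ is a nonempty set of edges with a common endpoint, and $\operatorname{len}(\sigma)$ is the largest length of these edges. A single edge is a star. An assignment of centers $c_t(p)$ *splits* $\sigma$ if $c_t(p)\ne c_t(q)$ for some $pq\in\sigma$ and some time $t$ at which $pq$ is present.

**Lemma 3.2.** *Given an $m$-bounded growing graph and $r>0$, one can sample points $c_t(p)$, for all $t$ and $p$, with these properties.*

1. *With probability at least $1-1/m$, we have $d_t(p,c_t(p))\le r$ for all $t$ and $p$, and each sequence $c_1(p),\dots,c_T(p)$ changes $O(\log m)$ times.*
2. *Each star $\sigma$ is split with probability $O(\operatorname{len}(\sigma)\log^2m/r)$.*

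*Proof.* Put
$$\alpha_t(p,c)=m^{-8d_t(p,c)/r},\qquad \Phi_t(p)=\sum_c\alpha_t(p,c)\in[1,m],$$
with $\alpha_t(p,c)=0$ at infinite distance. Both quantities are nondecreasing in $t$. Draw independent variables $U_t$, uniform on $[0,1]$, and $X_{t,c}$, exponential with mean $1$. All points share these variables.

A point $p$ *selects* at time $t$ by taking the center $c$ that minimizes $X_{t,c}/\alpha_t(p,c)$. It thus takes $c$ with probability $\alpha_t(p,c)/\Phi_t(p)$. Every point selects at time $T$. For $t=T-1,\dots,1$, the point $p$ selects again if
$$U_t\cdot\alpha_t(p,c_{t+1}(p))\le m^{-8},$$
and otherwise keeps $c_t(p)=c_{t+1}(p)$.

*Radius.* A center that is kept has $\alpha_t>m^{-8}$, so it is within distance $r$. A newly selected center is farther than $r$ with probability at most $m^{-7}$. A union bound over $p$ and $t$ gives failure probability at most $m^{-5}$.

*Number of selections.* Fix $p$. Call $c$ *far* at time $t$ if $\alpha_t(p,c)\le1/(4m)$. A far center is far at all earlier times too. Let $\mathcal E$ be the event that all $U_t$ exceed $4m^{-7}$. It has probability at least $1-4m^{-6}$, and on $\mathcal E$ only far centers are abandoned.

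Consider a selection at time $t$. Let $\theta(c)$ be the largest time less than $t$ at which $c$ is far, or $0$ if there is none. Let $\theta^*$ be a median of $\theta(c)$ under the selection distribution. Call the selection *lucky* if its outcome satisfies $\theta(c)\le\theta^*$. Conditioned on the process so far, this has probability at least $1/2$.

Suppose that $\mathcal E$ holds, the selection is lucky, and the next selection occurs at time $t'<t$. Then $t'\le\theta^*$. All centers with $\theta(c)\ge\theta^*$ are far at $t'$, so together they contribute at most $1/4$ to $\Phi_{t'}(p)$. The others contribute at most $\Phi_t(p)/2$. Hence $\Phi_{t'}(p)\le\frac34\Phi_t(p)$.

On $\mathcal E$ there are therefore at most $1+\log_{4/3}m$ lucky selections. By a Chernoff bound, $p$ selects $O(\log m)$ times with probability at least $1-m^{-3}$. This proves the first property. Since $p$ never selects more than $m$ times, its expected number of selections is also $O(\log m)$.

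*Splitting.* Let $p$ be the common endpoint of $\sigma$, and put $\varepsilon=8\operatorname{len}(\sigma)\ln m/r$. We may assume $\varepsilon\le1$. Call $q$ a *neighbor* at time $t$ if $pq\in\sigma$ is present then. In that case, for all $c$,
$$e^{-\varepsilon}\alpha_t(p,c)\le\alpha_t(q,c)\le e^{\varepsilon}\alpha_t(p,c).$$

Condition on the process at times greater than $t$, and suppose that it has produced no split. Every neighbor at time $t<T$ is a neighbor at time $t+1$, so it holds the same center as $p$. Let $\eta_t$ be the conditional probability that $p$ selects at time $t$, with $\eta_T=1$. A split at time $t$ can arise in two ways.

First, $p$ and some neighbor may disagree on whether to select. This requires $U_t\in[e^{-\varepsilon}\eta_t,e^{\varepsilon}\eta_t]$, which has probability at most $3\varepsilon\eta_t$.

Second, they may all select but obtain different centers. This cannot happen if the minimizer for $p$ beats every competitor by a factor greater than $e^{2\varepsilon}$. Writing $\alpha_c=\alpha_t(p,c)$, the probability of such a win is
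$$\sum_c\frac{e^{-2\varepsilon}\alpha_c}{e^{-2\varepsilon}\alpha_c+\Phi_t(p)-\alpha_c}\ \ge\ e^{-2\varepsilon}\ \ge\ 1-2\varepsilon.$$
So the second way has probability at most $2\varepsilon\eta_t$.

The probability of a split is thus at most $5\varepsilon\sum_t\mathbb E[\eta_t]$. The sum is the expected number of selections of $p$, which is $O(\log m)$. ∎

### 3.3 Combining the Scales

**Lemma 3.3.** *Given an $m$-bounded growing graph, one can sample in expected polynomial time a rooted forest with leaves at level $0$ and roots at level $h=\lceil2\log_2m\rceil$. Each node $N$ has a center $c(N)$. At each time $t$, each point $p$ has a leaf $N^0_t(p)$, whose ancestor at level $i$ is written $N^i_t(p)$. The following hold.*

1. *We have $c(N^0_t(p))=p$ and $d_t(p,c(N^i_t(p)))\le2^i$.*
2. *Each point has at most $\mu=O(\log^2m)$ distinct leaves over all times.*
3. *For each star $\sigma$ there is a least level $\operatorname{lev}(\sigma)\in[1,h]$ at which the two endpoints of every edge of $\sigma$ have the same ancestor whenever that edge is present. It satisfies $\mathbb E[2^{\operatorname{lev}(\sigma)}]=O(\log^3m)\operatorname{len}(\sigma)$.*

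*Proof.* Put $c^0_t(p)=p$. For $0<i<h$, obtain $c^i_t$ from Lemma 3.2 with $r=2^i$. Resample until the first property of that lemma holds at every scale. This conditioning at most doubles every probability.

Let $c^h_t(p)$ be a representative of the component of $p$ in $S_t$, where merging components keep the representative of the larger one. It changes at most $\log_2m$ times, lies within distance $m^2\le2^h$ of $p$, and splits no star.

Define $N^i_t(p)$ to be the sequence $(c^h_t(p),\dots,c^i_t(p))$. Its center is the last entry, and its parent is obtained by deleting that entry. The first two properties follow. For the third, $\operatorname{lev}(\sigma)-1$ is the largest $i$ for which $c^i$ splits $\sigma$. Therefore
$$\mathbb E[2^{\operatorname{lev}(\sigma)}]\le2+\sum_{0<i<h}2^{i+1}\cdot O\big(\operatorname{len}(\sigma)\log^2m/2^i\big)=O(\log^3m)\operatorname{len}(\sigma).\qquad∎$$

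We say that $p$ *visits* a node $N$ of level $i$ at time $t$ if $N=N^i_t(p)$. Let $Q(p,N)$ be a shortest path from $p$ to $c(N)$ at the time of the earliest such visit. It has length at most $2^i$ and is present whenever $p$ visits $N$.

Give the edge from $N$ to its parent $N'$ length $3\cdot2^i$. Take a point $p$ that visits $N$ earliest, and let the *route* of this edge be $Q(p,N)$ reversed, followed by $Q(p,N')$. The route is present whenever any point visits $N$.

A *charge* of an edge $f$ is a pair $(p,N)$ in which $p$ is an endpoint of $f$, and $N$ is a node of level less than $\operatorname{lev}(f)$ that $p$ visits at some time. A point visits at most $\mu$ nodes per level, so
$$\mathbb E\Big[\sum_{\text{charges }(p,N)\text{ of }f}2^{\operatorname{level}(N)}\Big]\le2\mu\,\mathbb E[2^{\operatorname{lev}(f)}]=O(\log^5m)\operatorname{len}(f).\tag{1}$$

*Proof of Theorem 1.3.* Take $\varphi_t=N^0_t$. Points connected in $S_t$ have the same root at time $t$. Every node on the path between their leaves is visited at time $t$, so all routes along this path are present. Finally, each edge of $I(f)$ joins the node of a charge of $f$ to its parent, so (1) bounds the length of $I(f)$. ∎

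## 4 Rounding Nearly Monotonic Instances

We prove a stronger statement, in which the algorithm sees neither the demand nor its frame.

**Theorem 4.1.** *Let $\mathcal G=(V,E)$ have weights $w\ge0$ and spanning subgraphs $B_1\subseteq\dots\subseteq B_T$. Let $x\in[0,1]^E$, and let $2\le\delta\le n$ be an integer. In expected polynomial time one can sample $H\subseteq E$, of expected weight $O(\delta\log^{18}n)\,w(x)$, with the following property.*

*Fix any time $t$, any $Z\subseteq V$ with $|Z|\le\delta$, and any spanning subgraph $G\subseteq\mathcal G$ with $G-Z=B_t-Z$. If $a,b\in Z$ are distinct and $x$ supports a unit $a$–$b$ flow in $G$, then $H\cap G$ connects $a$ to $b$ with probability at least $1/2$.*

### 4.1 Overview of the Rounding

Following [7, 8], one would like to embed $x$ in a tree, discard the tree edges whose routes meet $Z$, and round the remaining flow. This fails when $Z$ contains a hub through which almost all routes pass.

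We use two embeddings instead. The first gives lengths to vertices as well as edges, and attaches each vertex to the lowest cluster that keeps the ends of its edges together. The set $Z$ affects only $\delta\operatorname{polylog}n$ clusters. The vertices attached to these clusters fall into $\delta\operatorname{polylog}n$ connected *teams*. This division into affected and unaffected clusters resembles the vertex-failure oracle of Duan and Pettie [11].

Flow between teams runs through unaffected clusters, inside which every route is safe. We build an auxiliary graph in which a private copy of each cluster hangs from a single point, so that the copies of affected clusters are dead ends. We then embed this graph and apply Lemma 2.2 often enough to cross every bipartition of the teams. The vertex lengths are chosen by multiplicative weights, as in Räcke's work [21].

### 4.2 The Construction

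**Normalization.** Delete all edges with $x_e<1/(2n^2)$, and replace the remaining values by $\min(1,2x_e)$. The deleted edges have total capacity at most $1/4$. Hence, in any subgraph, a cut that had capacity at least $1$ still does. Ignore isolated vertices.

If now $w(x)=0$, return all remaining edges. Otherwise scale the weights so that $w(x)=n^2$, and then add $1$ to each weight. At a constant-factor loss, we have
$$W:=w(x)\in[n^2,2n^2],\qquad 1\le w_e\le n^4+1.$$
After merging equal graphs $B_t$ we also have $T\le n^2$. All growing graphs below are $n^{O(1)}$-bounded.

Let $\beta=\lceil C\log^5n\rceil$ for a sufficiently large constant $C$, and put $M=100\beta^2\delta W$. Given a probability vector $\gamma$ on $V$, the next four steps build what we call a *scaffold*.

**Step 1: subdividing.** Define a growing graph $S$. Its points are the vertices of $V$ and, for each edge $e=uv$, four *gadget points* $e_u,e_v,e'_u,e'_v$. The gadget of $e$ has five edges, each of capacity $x_e$:

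- the *spokes* $ue_u$ and $ve_v$, where a spoke at a vertex $y$ has length $1+M\gamma_y$;
- the *middle link* $e_ue_v$, of length $w_e$;
- the *pendant links* $e'_ue_v$ and $e_ue'_v$, of length $w_e$.

The middle link is present at time $t$ exactly when $e\in B_t$. The other four edges are always present. The pendant links let a path begin or end with an edge outside $B_t$.

Put $\pi(u)=\pi(e_u)=\pi(e'_u)=u$. To *buy* a walk of $S$ is to add to $H$ each edge $e$ that has a link on the walk. This costs at most the length of the walk.

**Step 2: attachments.** Apply Lemma 3.3 to $S$. For $v\in V$, let $\operatorname{lev}(v)$ be the level of the star of spokes at $v$. The *attachments* are the paths $Q(v,N)$, for all $v\in V$ and all nodes $N$ of level $\operatorname{lev}(v)$ that $v$ visits. Their total length is at most $\mu\sum_v2^{\operatorname{lev}(v)}$, which has expectation $O(\log^5n)(n+M)=O(\log^5n)M$.

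**Step 3: the auxiliary graph.** For each node $N$, take the subgraph of $S$ induced by the points that visit $N$ at some time. Remove the spokes of all vertices $v$ with $\operatorname{lev}(v)>\operatorname{level}(N)$. Let $S^N$ be a private copy of the result, and write $p^N$ for the copy of $p$. A copied edge from the gadget of $e$ has capacity $x_e$ and is present when its original is. Its length is $w_e$, even if it is a spoke.

The growing graph $J$ consists of the disjoint graphs $S^N$, one additional point for each node $N$, and the following *connectors*. For each link $f$ of $S$ and each charge $(p,N)$ of $f$, add

- an edge from $p^N$ to $N$, with route $Q(p,N)$;
- an edge from $N$ to its parent, with the route defined in Section 3.3.

Both connectors have the capacity of $f$ and length $3\cdot2^{\operatorname{level}(N)}$. A connector is present when its route is.

Note that $S^N$ meets the rest of $J$ only through the point $N$. Mapping $p^N$ to $p$, the point $N$ to $c(N)$, and connectors to their routes turns a walk in $J_t$ into a walk in $S_t$, which we call its *image*.

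The *volume* of a graph is the sum over its edges of capacity times length. Each edge of $S$ has at most $\mu(h+1)=O(\log^3n)$ copies. Together with (1), this shows that $J$ has expected volume $O(\log^5n)W$.

**Step 4: the final forest.** Apply Theorem 1.3 to $J$, obtaining a forest $F$ and maps $\varphi_t$. Give each edge $g$ of $F$ the capacity $\kappa_g$ equal to the total capacity of the edges $f$ of $J$ with $g\in I(f)$. Every flow in $J_t$ then maps under $\varphi_t$ to a flow in $F$. The expected volume of $F$ is $O(\log^5n)$ times that of $J$. To *buy* $g$ is to buy the image of its route, which costs at most $\operatorname{len}(g)$.

By Markov's inequality, an expected constant number of attempts yields a scaffold with
$$\text{total length of the attachments}\le2\beta M,\qquad \text{volume of }F\le\beta^2W.\tag{2}$$

**Balancing the scaffolds.** A vertex $v$ *damages* a walk of $S$ if the walk uses a spoke at $v$. It damages a connector if it damages its route. It damages an edge of $F$ if it damages some connector on that edge's route. Let $\operatorname{att}(v)$ be the number of attachments damaged by $v$, and let $\operatorname{cap}(v)$ be the total capacity of the edges of $F$ damaged by $v$. Put
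$$\operatorname{load}(v)=\frac{\operatorname{att}(v)}{4\beta}+50\delta\operatorname{cap}(v).$$

**Lemma 4.2.** *In expected polynomial time one can compute a list of scaffolds, each satisfying (2), over which every vertex has average load at most $3$.*

*Proof.* A spoke at $v$ has length at least $M\gamma_v$. So the vertices that damage a walk of length $\lambda$ in $S$ have total $\gamma$-weight at most $\lambda/M$. The same bound follows for an edge of $F$ of length $\lambda$. By (2),
$$\sum_v\gamma_v\operatorname{att}(v)\le2\beta,\qquad\sum_v\gamma_v\operatorname{cap}(v)\le\frac{\beta^2W}{M}=\frac1{100\delta}.$$
Thus $\sum_v\gamma_v\operatorname{load}(v)\le1$.

All loads are at most some $\rho=n^{O(1)}$. Build $s=\lceil\rho\ln n\rceil$ scaffolds in turn. Each time, choose $\gamma_v$ proportional to $\exp(\Lambda_v/\rho)$, where $\Lambda_v$ is the total load of $v$ so far. Since $e^y\le1+2y$ on $[0,1]$, each step multiplies $\sum_v\exp(\Lambda_v/\rho)$ by at most $1+2/\rho$. At the end, $\Lambda_v\le\rho\ln n+2s\le3s$ for every $v$. ∎

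**The algorithm.** Choose a uniformly random scaffold from the list and buy all its attachments. Put $\Gamma=50\beta\delta$. Draw $16(\Gamma+3)$ independent samples from Lemma 2.2 on $F$, and buy every sampled edge. By (2), the expected weight is at most
$$2\beta M+O(\Gamma\log^3n)\,\beta^2W=O(\delta\log^{18}n)\,W.$$

### 4.3 The Analysis

Fix $t,Z,G,a,b$ as in Theorem 4.1. Call a walk of $S$, a connector, or an edge of $F$ *intact* if no vertex of $Z$ damages it. By Lemma 4.2 and Markov's inequality, with probability at least $3/4$ the chosen scaffold has $\sum_{z\in Z}\operatorname{load}(z)\le12\delta$. Fix such a scaffold. Then
$$\sum_{z\in Z}\operatorname{att}(z)\le48\beta\delta,\qquad\sum_{z\in Z}\operatorname{cap}(z)<\tfrac12.\tag{3}$$

A point of $S$ is *valid* if it is a vertex of $V$ or a gadget point of an edge of $G$.

**Claim 4.3.** *If a bought intact walk in $S_t$ joins valid points $p$ and $q$, then $H\cap G$ connects $\pi(p)$ to $\pi(q)$.*

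*Proof.* Shorten the walk to a simple path. Suppose that the path contains a gadget point of an edge $e=uv$ outside $G$. Neither end of the path is such a point, so the path uses both spokes and the middle link of that gadget. Hence $u,v\notin Z$ and $e\in B_t$, contradicting $G-Z=B_t-Z$. So $\pi$ maps the path to a walk in $H\cap G$. ∎

Call a node $N$ from Step 2 *affected* if some $z\in Z$ with $\operatorname{lev}(z)\le\operatorname{level}(N)$ visits $N$ at some time. The definitions give the following facts.

- There are at most $\delta\mu(h+1)\le\beta\delta$ affected nodes.
- No leaf is affected, and the parent of an affected node is affected.
- If $N$ is unaffected, then $S^N$ contains no copy of a spoke at a vertex of $Z$.

The *home* of $v\in V$ is the node $N_t^{\operatorname{lev}(v)}(v)$. A vertex is an *anchor* if its home is affected. In particular, every vertex of $Z$ is an anchor.

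Partition the anchors into *teams* as follows. For each affected node $N$, one team consists of the anchors $v\notin Z$ that have home $N$ and for which $Q(v,N)$ is intact. Every remaining anchor forms a team by itself. By (3), the number of teams is at most
$$\beta\delta+\delta+48\beta\delta\le\Gamma.$$
The attachments of the members of a nonsingleton team are present at time $t$ and meet at a common center. By Claim 4.3, each team lies in one component of $H\cap G$.

Now fix a partition $(A,A')$ of the anchors that splits no team, with $a\in A$ and $b\in A'$. A *source* is a point $p^N$ of $J$ such that $N$ is unaffected, $p$ is valid, and $\pi(p)\in A$. Define *sinks* in the same way using $A'$.

**Claim 4.4.** *The capacities of $J_t$ support a unit flow from the sources to the sinks.*

*Proof.* Take a unit $a$–$b$ flow in $G$. Replace each of its paths by a subpath $u_0u_1\dots u_j$ from $A$ to $A'$ that has no anchor in its interior.

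Lift this subpath to $S_t$. Represent its first edge $e$ by the pendant link $e'_{u_0}e_{u_1}$. If $j>1$, represent its last edge by the pendant link that ends at the primed point of $u_j$. Every other edge has both ends outside $Z$, so it belongs to $B_t$, and we use its middle link. Join consecutive links by the spokes of the interior vertices. The lifted paths have valid ends, respect the capacities, and use no spoke of an anchor.

For a point $p$, let $\operatorname{top}(p)$ be the highest unaffected node among $N^0_t(p),\dots,N^h_t(p)$. Send each point $p$ of a lifted path to $p^{\operatorname{top}(p)}$. It remains to carry each edge of the path into $J_t$.

Consider first a spoke $vp$. Since $v$ is not an anchor, its home is unaffected, and $p$ visits this home at time $t$. Hence $\operatorname{top}(v)=\operatorname{top}(p)$, and this node has level at least $\operatorname{lev}(v)$. The spoke therefore has a copy in $S^{\operatorname{top}(v)}$, which we use.

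Consider next a link $f=pq$. If $\operatorname{top}(p)=\operatorname{top}(q)$, use the copy of $f$ belonging to that node. Otherwise both nodes have level less than $\operatorname{lev}(f)$, because $p$ and $q$ have the same ancestors from that level upward. Go from $p^{\operatorname{top}(p)}$ to $\operatorname{top}(p)$, up to the common ancestor at level $\operatorname{lev}(f)$, down to $\operatorname{top}(q)$, and on to $q^{\operatorname{top}(q)}$. For these steps use the connectors created for the charges of $f$. They are distinct, have the capacity of $f$, and are present at time $t$.

Each edge of $J$ receives flow from only one edge of $S$, so all capacities are respected. Shortening the resulting walks to paths completes the proof. ∎

**Claim 4.5.** *With probability at least $1-e^{-1/16}$, a single sample from Lemma 2.2 buys a path in $G$ from $A$ to $A'$.*

*Proof.* Map the flow of Claim 4.4 into $F$ by $\varphi_t$, and discard every path that contains an edge that is not intact. By (3), a flow of value at least $1/2$ remains. All its edges are intact and have routes in $J_t$.

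By Lemma 2.2, with the stated probability the sample contains a path of such edges from the leaf of a source to the leaf of a sink. The routes of these edges form a walk in $J_t$ from a source to a sink, and all connectors on this walk are intact.

Shorten the walk to a simple path. If $N$ is affected, then $S^N$ contains neither end of the path and is attached only through the point $N$. So the path does not enter $S^N$. The unaffected copies contain no spoke at $Z$. The image of the path is therefore a bought intact walk in $S_t$ between valid points, and Claim 4.3 applies. ∎

*Proof of Theorem 4.1.* The weight was bounded in Section 4.2. There are at most $2^\Gamma$ partitions $(A,A')$. By Claim 4.5, the probability that some partition is crossed in none of the $16(\Gamma+3)$ samples is at most $2^\Gamma e^{-\Gamma-3}\le e^{-3}$.

Suppose that every partition is crossed. The anchors in the component of $a$ in $H\cap G$ form a union of teams. If $b$ were not among them, they would define a partition that is not crossed. Thus $a$ and $b$ are connected with probability at least $\frac34(1-e^{-3})>\frac12$. ∎

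*Proof of Theorem 1.2.* Solve the flow relaxation and apply Proposition 2.1. Put $\delta=\min(n,2+\max_t|Z_t|)\le4\Delta+2$. For a demand $(a,b,t)$, Theorem 4.1 applies with $G=G_t$ and $Z=Z_t\cup\{a,b\}$.

Take the union of independent samples until all demands are satisfied. Each sample satisfies each demand with probability at least $1/2$, so the expected number of samples is $O(\log2k)$. Wald's identity gives the bounds on expected weight and running time. ∎

## 5 Special Cases and Lower Bounds

### 5.1 Network Design with Priorities

*Proof of Corollary 1.4.* For the first part, sort the demands by time and add two new vertices $z,z'$. For a demand with sets $P,P'$ and time $t$, create a frame consisting of $B_t$ and zero-weight edges from $z$ to $P$ and from $z'$ to $P'$. Ask for a $z$–$z'$ path in this frame. The resulting instance is equivalent to the original and has $\Delta\le2$, so Theorem 1.2 applies.

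For the second part, solve the relaxation over $x\in[0,1]^E$ in which a demand $(a,b,t)$ with requirement $r$ asks for a flow of value $r$ in $B_t$. Edges have capacities $x$, and interior vertices have capacity $1$.

Let $D$ be any set of fewer than $r$ elements, each an edge or a vertex other than $a,b$. Then $x$ supports a unit $a$–$b$ flow in $B_t-D$. This graph agrees with $B_t$ outside a set of at most $K+1$ vertices that includes $a$ and $b$. By Menger's theorem, it suffices to connect $a$ to $b$ in all such graphs. After equal frames are merged, there are $n^{O(K)}$ choices of $(a,b,t,D)$. Hence $O(K\log n)$ samples from Theorem 4.1, with $\delta=\min(n,K+1)$, succeed with high probability. ∎

### 5.2 Lower Bounds

*Proof of Proposition 1.5.* For the first part, let $s$ be a power of two and put $q=1+\log_2s$. Take vertices $a,b$ and $q$ layers, each a matching of $s$ unit-weight edges from a left side to a right side. Zero-weight edges join $a$ to the left side of the first layer and $b$ to the right side of the last. All these edges appear in every frame.

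Create $k=qs+1$ frames, each demanding an $a$–$b$ path. In each frame, join the right side of each layer to the left side of the next by an independent, uniformly random perfect matching of weight zero. Every frame consists of $s$ internally disjoint $a$–$b$ paths. Setting $x_e=1/s$ on all edges shows that $\mathrm{LP}\le q$.

Fix a set of at most $qs/2$ unit-weight edges, containing a fraction $y_i$ of layer $i$. The expected number of paths of a frame whose unit-weight edges all lie in this set is
$$s\prod_iy_i\le s2^{-q}=\tfrac12,$$
by the inequality of arithmetic and geometric means. So the set serves all frames with probability at most $2^{-k}$. There are at most $2^{qs}$ such sets. Hence for some choice of frames none of them is feasible, and $\mathrm{OPT}>qs/2$. Since $n=2qs+2$, the gap exceeds $s/2=\Omega(n/\log n)$. The stated consequence follows from $\Delta\le n$.

For the second part, take an instance of Group Steiner Tree and add one vertex $z$. Let frame $t$ consist of the original graph and zero-weight edges from $z$ to the $t$-th group, and ask for a path from the root to $z$. This instance is equivalent to the original and has $\Delta\le1$. Halperin and Krauthgamer [18] proved that Group Steiner Tree has no polynomial-time $\log^{2-\epsilon}n$-approximation under the stated assumption. ∎

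## 6 Discussion

Theorem 1.2 shows that undirected $k$-TSN keeps a polylogarithmic approximation, in $nk$, as long as each frame departs from monotonicity at polylogarithmically many vertices. No such statement can be expected for directed graphs. There the case $\Delta=0$ already contains Directed Steiner Network, which is hard to approximate within $2^{\log^{1-\epsilon}n}$ unless NP has quasipolynomial-time algorithms [10].

When $\Delta$ is close to $n$, an elementary rounding does better than ours. Buy each edge independently with probability $\min(1,(n+\ln2k)x_e)$. Each of the at most $k2^n$ relevant cuts is missed with probability at most $e^{-n}/(2k)$, so this is an $O(n+\log k)$-approximation. It suggests that the dependence on $\log k$ could be additive in general.

**Open Question 6.1.** Does undirected $k$-TSN have a $(\Delta+\log2k)\operatorname{polylog}n$-approximation?

Our evidence that the linear dependence on $\Delta$ is necessary concerns only the flow relaxation.

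**Open Question 6.2.** Is it NP-hard to approximate undirected $k$-TSN within $(\Delta+1)^{1-\epsilon}\operatorname{polylog}(nk)$?

## A Finding a Nearby Monotonic Sequence

*Proof of Proposition 2.1.* Use variables $0\le b_{e,1}\le\dots\le b_{e,T}\le1$ for $e\in E$, and $z_{v,t}\ge0$ for $v\in V$. Minimize $\max_t\sum_vz_{v,t}$ subject to
$$z_{u,t}+z_{v,t}\ge\big|b_{e,t}-\mathbf 1[e\in E_t]\big|\qquad\text{for all }e=uv\in E\text{ and }t\in[T].$$
This is a linear program, and Definition 1.1 gives a solution of value at most $\Delta$.

From an optimal solution, set $B_t=\{e:b_{e,t}\ge1/2\}$ and $Z_t=\{v:z_{v,t}\ge1/4\}$. The graphs $B_t$ increase with $t$, and $|Z_t|\le4\Delta$. If $e$ lies in exactly one of $B_t$ and $E_t$, then the right side of its constraint is at least $1/2$, so $e$ has an endpoint in $Z_t$. ∎

## B Rounding on a Forest

*Proof of Lemma 2.2.* Let $h$ be the depth. Independently for each node $N$ and each power of two $\theta\in[1/(8m),1]$, *activate* the pair $(N,\theta)$ with probability $\theta$. For an active pair, put $P(N)=1$, and for each proper descendant $u$ of $N$ put
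$$P(u)=\min\Big(1,\ \min_{g\text{ on the path from }N\text{ to }u}\kappa_g/\theta\Big).$$
A *trial* starts at $N$. From each reached node $u$, it moves to each child $v$ independently with probability $P(v)/P(u)$. Perform $2(h+1)$ independent trials for each active pair, and let $Y$ consist of all traversed edges.

A trial traverses $g$ with probability at most $\kappa_g/\theta$. Multiplying by the activation probability and summing over ancestors, values of $\theta$, and trials gives $\Pr[g\in Y]=O(\log^3m)\,\kappa_g$.

Now fix the flow. Let $f_N$ be the total value of its paths whose highest node is $N$. The nodes with $f_N\ge1/(4m)$ account for total value at least $1/4$. For such a node, choose $\theta\in(f_N/2,f_N]$ and suppose that $(N,\theta)$ is active.

The halves of these paths that descend to $L$, scaled by $1/f_N$, form a unit flow from $N$. Let $\psi(u)$ be its value through $u$, so that $\psi(u)\le P(u)$. For one trial, define
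$$R=\sum_{u\in L,\ \psi(u)>0}\frac{\psi(u)}{P(u)}\,\mathbf 1[u\text{ is reached}].$$
Then $\mathbb E[R]=1$. Two leaves $u,u'$ with lowest common ancestor $v$ are both reached with probability $P(u)P(u')/P(v)$. Therefore
$$\mathbb E[R^2]\le\sum_{v:\,\psi(v)>0}\frac{\psi(v)^2}{P(v)}\le\sum_v\psi(v)\le h+1.$$
By the Cauchy–Schwarz inequality, a trial reaches $L$ along edges of the flow with probability at least $1/(h+1)$. The same holds for $L'$. So the $2(h+1)$ trials reach both sets with probability at least $1-2e^{-2}>1/2$.

Thus $N$ yields the required path with probability at least $\theta/2\ge f_N/4$, independently of the other nodes. All nodes fail with probability at most $e^{-1/16}$. ∎
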